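# Optimal Core-Sets by Maximizing Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bădoiu and Clarkson proved that from any point set $P\subset\mathbb{R}^d$ one can select at most $\lceil 1/\epsilon\rceil$ points whose smallest enclosing ball has a center that is $(1+\epsilon)$-approximately optimal for $P$. This note gives a short proof from first principles. We take a distribution of largest variance on at most $\lceil 1/\epsilon\rceil$ points of $P$, observe that swapping one point for another cannot increase the variance, and add up the resulting inequalities. The same computation gives the exact worst-case size under a second definition of core-sets.

## 1 Introduction

For a point set $P\subset\mathbb{R}^d$, write $c_P$ and $r_P$ for the center and radius of its smallest enclosing ball. For $\epsilon>0$, a subset $S\subset P$ is an *$\epsilon$-core-set* if $\|a-c_S\|\le(1+\epsilon)r_P$ for all $a\in P$. Core-sets of size independent of $d$ were found by Bădoiu, Har-Peled and Indyk [BHI]. Bădoiu and Clarkson obtained the optimal size, $\lceil 1/\epsilon\rceil$ [BC, Theorem 3.5], and that is the theorem proved again here.

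The proof in [BC] adds a far point to the current set and then deletes a point, estimating the two changes in radius separately. The gain is bounded using a half-space lemma and an optimization over the displacement of the center. The loss is bounded by showing, through Löwner–John ellipsoids, that every simplex has a facet of nearly the same radius. The facet bound is also a case of Henk's generalization of Jung's inequality [H]. Brandenberg and König [BK] applied Henk's inequality to a subset of largest radius, obtaining tight bounds when only the radius, and not the center, is to be approximated. Clarkson [C] extended the add-and-delete method to concave maximization over a simplex, in the setting of the Frank–Wolfe algorithm. (See also [GJ].)

Here the addition and deletion are a single move, whose effect is computed exactly. We put weights on the points of $S$, and hand the entire weight of one point to the far point. There is no need to decide which point should leave, because the sum over all choices is given by the usual variance identity. So the proof needs no ellipsoids, facet bound, half-space lemma or duality theorem. Apart from the existence of a maximum, it uses only the expansion of squares and the triangle inequality.

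Several ingredients are borrowed. The idea of swapping, the simplex example, and the final comparison of $c_S$ with $c_P$ come from [BC]. Maximizing variance is the standard dual of the smallest ball problem [C, LM]. The perturbation in Lemma 3.1 is a Frank–Wolfe step, and the one in Lemma 3.2 is a "pairwise" or "SWAP" step [AFNS] of full length. Summing over swaps is a familiar device in the analysis of local search. What appears to be new is the observation that this sum gives the exact core-set bound.

Some conventions: point sets are nonempty and compact (for example, finite). The *variance* of a random point $X$ is
$$\mathbb{E}\|X-\mathbb{E}X\|^2=\mathbb{E}\|X\|^2-\|\mathbb{E}X\|^2 .$$

Section 2 recalls the lower bound. Section 3, which does not depend on it, proves the theorem, and Section 4 treats the second definition.

## 2 The Lower Bound

**Theorem 2.1** *For every $\epsilon>0$, some point set has no $\epsilon$-core-set with fewer than $\lceil 1/\epsilon\rceil$ points.*

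**Proof:** Let $k:=\lceil 1/\epsilon\rceil$; we may assume $k\ge2$. Let $P$ be the standard basis of $\mathbb{R}^k$, and let $S\subset P$ have $m$ points and centroid $c$. Each point of $S$ is at squared distance $1-1/m$ from $c$, and their mean squared distance from any $x$ is $1-1/m+\|x-c\|^2$. Hence $c_S=c$, and
$$r_S^2=1-1/m,\qquad \|a-c_S\|^2=1+1/m\quad\text{for } a\in P\setminus S. \tag{1}$$
In particular $r_P^2=1-1/k$. If $m\le k-1$, an omitted point $a$ therefore has $\|a-c_S\|/r_P\ge 1+1/(k-1)>1+\epsilon$. ∎

## 3 The Upper Bound

Fix an integer $k\ge1$. Among the random points of $P$ that take at most $k$ values, let $X$ have the largest variance, $r^2$, where $r\ge0$. (The maximum exists, since the variance is continuous in the $k$ points and their probabilities.) Let $S$ be the set of values of $X$, and let $w_b>0$ be the probability, or *weight*, of $b\in S$.

Put the origin at $\mathbb{E}X$. Expanding the square gives, for every $x\in\mathbb{R}^d$,
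$$\sum_{b\in S}w_b\|x-b\|^2=\|x\|^2+r^2. \tag{2}$$

**Lemma 3.1** *If $a\in P$ and $\|a\|>r$, then $a\notin S$ and $|S|=k$. Consequently $c_S=0$ and $r_S=r$.*

**Proof:** Give weight $t$ to $a$, scaling the old weights by $1-t$. The variance becomes
$$(1-t)r^2+t\|a\|^2-t^2\|a\|^2,$$
which exceeds $r^2$ for small $t>0$. By maximality, $S\cup\{a\}$ must have more than $k$ points, which is the first claim.

It follows that $S$ lies in the ball of radius $r$ about $0$. By (2), a ball about $x$ that contains $S$ has squared radius at least $\|x\|^2+r^2$, and this gives the second claim. ∎

**Lemma 3.2** *Every $a\in P$ satisfies $k(\|a\|^2-r^2)\le\|a\|^2+r^2$.*

**Proof:** We may assume $\|a\|>r$, so that $|S|=k$. Take any $b\in S$ and move all of its weight to $a$. The new random point takes at most $k$ values and has mean $w_b(a-b)$, so its variance satisfies
$$r^2+w_b(\|a\|^2-\|b\|^2)-w_b^2\|a-b\|^2\le r^2 .$$
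Cancelling $r^2$, dividing by $w_b$, and using $\|b\|\le r$, we get
$$\|a\|^2-r^2\le w_b\|a-b\|^2 .$$
Now sum over the $k$ points $b\in S$ and apply (2). ∎

**Theorem 3.3** *For every $\epsilon>0$ and every point set $P\subset\mathbb{R}^d$, some $\epsilon$-core-set of $P$ has at most $\lceil 1/\epsilon\rceil$ points.*

**Proof:** Take $S$ as above, with $k:=\lceil 1/\epsilon\rceil$. Let $a\in P$ and $D:=\|a\|=\|a-c_S\|$; we may assume $D>r_P$. The triangle inequality gives $\|c_P\|\ge D-r_P>0$, so by (2) with $x=c_P$,
$$r_P^2\ge\|c_P\|^2+r^2\ge(D-r_P)^2+r^2 .$$
That is, $D^2+r^2\le 2Dr_P$. Lemma 3.2 then gives $D^2-r^2\le 2Dr_P/k$. Adding these two inequalities and dividing by $2D$,
$$D\le(1+1/k)\,r_P\le(1+\epsilon)\,r_P .$$
∎

This completes the proof of the main theorem. For finite $P$, the same argument also shows that a core-set can be found by swapping, as in [BC].

**Algorithm.** Start with any nonempty $T\subset P$ of at most $k$ points. Let $a\in P$ be farthest from $c_T$. If some subset of $T\cup\{a\}$ with at most $k$ points has radius larger than $r_T$, replace $T$ by it and repeat. Otherwise return $T$.

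The radius increases at each replacement, so the algorithm stops. To check its output, first apply Lemma 3.1 with an arbitrary finite set $U$ in place of $P$, and $|U|$ in place of $k$. No point of $U$ can then have norm above $r$. So the largest variance of a random point of $U$ is $r_U^2$, and it is attained with mean $c_U$.

At termination, then, a random point of $T$ with mean $c_T$ is a valid choice of $X$ for the set $T\cup\{a\}$ and the bound $k$. The proof of Theorem 3.3 gives
$$\|a-c_T\|\le(1+1/k)\,r_{T\cup\{a\}}\le(1+1/k)\,r_P .$$
Since $a$ is farthest from $c_T$, the set $T$ is a $(1/k)$-core-set.

## 4 The Alternate Definition

One can also measure the covering radius against $r_S$ instead of $r_P$. In this case Lemma 3.2 gives the exact answer directly.

**Theorem 4.1** *Let $\rho>1$ and $k:=\lceil(\rho^2+1)/(\rho^2-1)\rceil$. Every point set $P$ has a subset $S$ of at most $k$ points with $\|a-c_S\|\le\rho\,r_S$ for all $a\in P$. For each $\rho$, some $P$ requires $k$ points.*

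**Proof:** The number $k\ge2$ is the least integer with $k+1\le\rho^2(k-1)$. With $S$ as in Section 3, Lemmas 3.1 and 3.2 give
$$(k-1)\|a-c_S\|^2\le(k+1)r_S^2\le\rho^2(k-1)r_S^2 .$$
For the lower bound, let $P$ be the standard basis of $\mathbb{R}^k$. If $S\subset P$ has $m<k$ points, then $m+1>\rho^2(m-1)$, so by (1) every omitted point is farther than $\rho\,r_S$ from $c_S$. ∎

For $\rho=1/(1-\epsilon)$ with $0<\epsilon<1$, the size is
$$\left\lceil\frac1\epsilon-\frac{1-\epsilon}{2-\epsilon}\right\rceil\le\left\lceil\frac1\epsilon\right\rceil ,$$
which recovers the upper bound of [BC, Theorem 4.1]. The two sides agree when $1/\epsilon$ is an integer. For other values the left side can be smaller: at $\epsilon=0.45$, two points suffice rather than three.

## 5 Conclusions

Under both definitions, the optimal core-set size follows from the single inequality of Lemma 3.2, a sum of $k$ swap conditions. The argument does not bound the number of swaps needed to reach the optimal guarantee, beyond showing that it is finite.
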